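# Hellinger Sketching: A Nearly Linear-Time Approximation Scheme for the Oversmoothing Depth, and a Factor-Two Barrier for Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean aggregation in a message-passing neural network applies one step of a random walk to the node features. The mixing time of that walk is therefore a training-free estimate of the depth at which the network oversmooths. Ed-dib and Aboussalah recently proposed measuring this mixing in Hellinger distance, on geometric grounds. We show that the choice of distance also decides whether the depth can be computed efficiently. For the lazy walk on a weighted undirected graph with $m$ edges, we prove that: (i) the Hellinger mixing time can be approximated within a factor $1+\epsilon$, up to one layer, in time $\tilde O(m\,\epsilon^{-O(1)})$, with no relaxation of the threshold; (ii) the same algorithm finds the mixing depths of all nodes at once, each to within one layer plus an $\epsilon$ fraction of the relaxation time; (iii) under the Strong Exponential Time Hypothesis, approximating the total-variation mixing time within any constant factor below $2$ takes time $m^{2-o(1)}$, and the constant $2$ is sharp; and (iv) the aggregation dispersion can be estimated to relative error $\epsilon$ in nearly linear time at any depth, although computing it to high precision takes quadratic time under the same hypothesis. The main tool is a linear sketch of the Hellinger distance whose error is bounded by the rate at which the walk decreases that distance.

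## 1 Introduction

A message-passing neural network (MPNN) updates each node of a graph $G=(V,E)$ from the features of its neighbors. If the update is linear with a row-stochastic matrix $P$, then after $k$ layers node $v$ holds the average of the input features under the *walk distribution* $p_v^{(k)}=[P^k]_{v,:}$. On a connected graph with a lazy walk, these distributions all approach the stationary distribution $\pi$, and the nodes become indistinguishable. This is the basic mechanism of *oversmoothing* [1, 2].

Ed-dib and Aboussalah [3] turn this mechanism into a diagnostic. Writing $H$ for the Hellinger distance, they define the *aggregation dispersion*

$$\mathcal D_k=\frac1{n^2}\sum_{u,v}H^2\big(p_u^{(k)},p_v^{(k)}\big)=1-\Big\|\frac1n\sum_v\sqrt{p_v^{(k)}}\Big\|_2^2. \tag{1}$$

The appeal of such a diagnostic is that it should be cheap. However, exact evaluation costs $O(nmk)$ on a graph with $n$ nodes and $m$ edges. The sampling bound in [3] calls for about $\epsilon^{-2}/\mathcal D_k$ source nodes for relative error $\epsilon$, which grows exponentially with depth. The authors also leave open how to tell which nodes lose their identity first. Behind these issues lies a basic algorithmic question: how fast can one compute the mixing time of a given graph?

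There are two obstacles. The matrix $P^k$ is dense, so it cannot be formed. Moreover, the distance to equilibrium can stay almost constant over a long range of depths, so an accurate estimate of the distance need not locate the depth at which it crosses a threshold.

Our starting point is that in the Hellinger geometry a flat stretch of the curve forces the walk distribution to be unusually easy to sketch. If $h=p_v^{(k)}/\pi$, the squared distance drops by at least a constant times $\operatorname{Var}_\pi(h^{1/4})$ over one relaxation time. We construct a sketch whose error is a small multiple of that same quantity. Total variation is not strictly convex and obeys no such inequality. Its flat stretches can hide a hard computational problem.

**Contributions.** *First* (§4, §5.1), we construct the sketch and obtain a nearly linear-time approximation scheme for the Hellinger mixing time, together with the mixing depth of every node (Theorem 5.1). *Second* (§5.2), we prove that the best ratio attainable in truly subquadratic time for the total-variation mixing time is exactly $2$, assuming the Strong Exponential Time Hypothesis (Theorem 5.2). Thus two mixing times that agree up to constant factors have different complexities. *Third* (§5.3), we give nearly linear-time algorithms for $\mathcal D_k$ (Theorem 5.3) and show that the quadratic cost of exact evaluation is unavoidable under the same hypothesis (Proposition 5.4).

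## 2 Related Work

**Oversmoothing diagnostics.** Spectral bounds on oversmoothing go back to [1, 2]. The Hellinger viewpoint, the identity (1), the monotonicity of $\mathcal D_k$ and its sampling estimator are from [3].

**Computing mixing times.** The spectral gap determines the mixing time only up to a factor of order $\log(1/\pi_{\min})$ [4], and the direct method propagates all $n$ starting distributions. Cohen et al. [5] use random projections to obtain coarse estimates for directed chains. Mixing has also been estimated by distribution testing [6], in distributed networks [7], from intersections of walks [8], and from a single trajectory [9]. Bhatnagar, Bogdanov and Mossel [10] prove hardness for exponentially large chains described by circuits. We know of no earlier nearly linear-time approximation scheme at a fixed Hellinger threshold, and of no earlier sharp inapproximability result for explicitly given chains. The separation contrasts with the equivalence of cutoff in the two distances [11].

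**Linear sketches.** Combining a sketch with a Laplacian solver follows Spielman and Srivastava [12], and we use the matrix-exponential algorithm of Orecchia, Sachdeva and Vishnoi [13]. Many sums $\sum_i f(x_i)$ can be sketched with error proportional to their value [14]. The closest construction to ours is Wang's [15], from which we borrow the idea of reading characteristic functions from sums at many sampling rates and recombining them by a Fourier formula. We also recover the *phase* of the characteristic function, by the doubling idea of Kitaev's phase estimation [16]. This allows an error far smaller than the value being estimated.

**Fine-grained complexity.** Our lower bound uses the gap construction of Abboud, Rubinstein and Williams [17], which rests on a protocol of Aaronson and Wigderson [18]. We hide it in a plateau modeled on Aldous's example of a chain without cutoff [4, Ch. 18].

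## 3 Setup

### 3.1 Graphs and Propagation

Let $G$ be connected and undirected, with $n\ge2$ nodes and $m$ edges carrying positive integer weights. Loops are allowed. Write $A$ for the weight matrix, $d_v=\sum_uA_{vu}$, $D=\operatorname{diag}(d_v)$, $W=\sum_vd_v$ and $\rho=d_{\max}/d_{\min}$. As in [3], we use the lazy walk

$$P=\tfrac12(I+D^{-1}A),\qquad \pi_v=d_v/W .$$

Every irreducible lazy reversible chain with rational entries has this form. The spectrum of $P$ lies in $[0,1]$, and its gap $\gamma=1-\lambda_2$ is at least $1/(2W^2)$. The *relaxation time* is $1/\gamma$.

### 3.2 Mixing Depths

Recall that $H^2(p,q)=1-\sum_y\sqrt{p_yq_y}$ and $\mathrm{TV}(p,q)=\sum_y(p_y-q_y)_+$. Put

$$\mathcal H_v(k)=H^2(p_v^{(k)},\pi),\qquad d(k)=\max_v\mathrm{TV}(p_v^{(k)},\pi).$$

By the data-processing inequality, $\mathcal H_v(k)$, $d(k)$ and $\mathcal D_k$ are non-increasing in $k$. Let $\tau_v(\theta)$, $\tau_{\rm TV}(\theta)$ and $\tau_{\mathcal D}(\theta)$, respectively, be the first depths at which they are at most $\theta$. The *Hellinger mixing time* is $\tau_H(\theta)=\max_v\tau_v(\theta)$.

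The usual mixing time $\tau_{\rm TV}(\theta)$ is the first depth at which every $[0,1]$-valued feature is within $\theta$ of its stationary mean at every node. Since $H^2\le\mathrm{TV}\le\sqrt2H$, the two mixing times agree up to constant factors at small fixed thresholds.

### 3.3 The Computational Model

We count the expected number of arithmetic operations, including evaluations of elementary functions. The notation $\tilde O$ hides factors polylogarithmic in $W$, the depth and the inverse accuracy parameters, including $1/\theta$. "With high probability" means with probability at least $1-W^{-2}$. An *$\alpha$-approximation* of $\tau$ is a number $\hat\tau$ with $\hat\tau\le\tau\le\alpha\hat\tau$.

The lower bounds assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms. We use two of its known consequences. For every $\delta>0$:

- There is a constant $c$ such that no $O(N^{2-\delta})$-time algorithm decides whether two sets of $N$ vectors in $\{0,1\}^{c\log N}$ contain an orthogonal pair, one from each set [19]. This is the Orthogonal Vectors problem.
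- No $O(m^{2-\delta})$-time algorithm distinguishes unweighted undirected graphs of diameter $2$ from those of diameter $3$ [20].

## 4 The Hellinger Sketch

Two functionals govern the analysis.

**Definition 4.1 (Affinity and roughness).** For a distribution $\mu$ on $V$ and a function $h\ge0$, let

$$B_\mu(h)=\mathbb E_\mu\sqrt h,\qquad \Gamma_\mu(h)=\operatorname{Var}_\mu(h^{1/4}).$$

We omit the subscript when $\mu=\pi$. The density $h_v^{(k)}=p_v^{(k)}/\pi$ satisfies $\mathcal H_v(k)=1-B(h_v^{(k)})$, and reversibility gives $h_v^{(k+s)}=P^sh_v^{(k)}$. Roughness forces the walk to make progress, both after and before the current depth.

**Lemma 4.2 (Dissipation).** *Let $0<\epsilon\le\frac12$ and $s=\lceil\epsilon/\gamma\rceil$. For every $h\ge0$,*

$$B(P^sh)-B(h)\ \ge\ \tfrac\epsilon3\max\{\Gamma(h),\Gamma(P^sh)\}.$$

Roughness also bounds the error with which the affinity can be recovered from a few linear measurements.

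**Theorem 4.3 (Hellinger sketch).** *Let $\mu$ be a distribution on $V$, let $0<\eta\le\epsilon\le\frac1{10}$, and put $\ell=\log(1/\eta)$. There are a random $r\times n$ integer matrix $S$ with $r=O(\epsilon^{-8}\ell^4)$ and a randomized decoder with the following property. For each fixed $h:V\to[0,1]$, given $Sh$ up to an error of $\eta^{20}$ per entry, the decoder returns $\hat B$ such that*

$$|\hat B-B_\mu(h)|=O\big(\epsilon\,\Gamma_\mu(h)+\eta\big)$$

*with probability $1-O(\eta)$. The entries of $S$ are at most $2\eta^{-5}$, it is generated in time $O(nr)$, and decoding takes time $(\ell/\epsilon)^{O(1)}$. All implied constants are absolute.*

**Geometric interpretation.** Suppose that half of a walk's mass has equilibrated while the other half sits on a set of stationary measure $\mu_0\ll1$. The distance to equilibrium is then of order one, but the roughness is $O(\sqrt{\mu_0})$. The sketch therefore recovers the distance to within $O(\epsilon\sqrt{\mu_0})$ from a number of measurements polylogarithmic in $1/\mu_0$. Its accuracy improves exactly where the mixing curve flattens.

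**Computation.** The matrix $S$ does not depend on $h$, so one matrix serves all nodes. Row $v$ of $P^kD^{-1}S^\top$ is the sketch of $h_v^{(k)}/W$. The estimator is thus an untrained linear MPNN with polylogarithmically many random input features, followed by a node-wise readout. Lemma A.1 evaluates this network in nearly linear time at any depth.

## 5 Theoretical Analysis

We first treat the Hellinger mixing time, then total variation, and finally the aggregation dispersion. All proofs are in Appendix B.

### 5.1 An Approximation Scheme in Hellinger Distance

Lemma 4.2 and Theorem 4.3 place the estimate at depth $k$ between the true values at depths $k-s$ and $k+s$. This converts an error in value into an error in depth.

**Theorem 5.1 (Hellinger mixing depths).** *For $\theta,\epsilon\in(0,1)$, a randomized algorithm running in time $\tilde O(m\,\epsilon^{-O(1)})$ outputs integers $(\hat\tau_v)_{v\in V}$ such that, with high probability:*

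*(i) **Every node:** $|\hat\tau_v-\tau_v(\theta)|\le1+\epsilon/\gamma$ for all $v$.*

*(ii) **Mixing time:** if $\theta\le\frac19$, then $|\max_v\hat\tau_v-\tau_H(\theta)|\le1+\epsilon\,\tau_H(\theta)$.*

The theorem assumes nothing about cutoff or about the slope of the curve at $\theta$, and the algorithm does not need to know $\gamma$. On graphs with polylogarithmic relaxation time, choosing $\epsilon<\gamma$ gives all $n$ mixing depths to within one layer in time $\tilde O(m)$.

### 5.2 A Sharp Barrier in Total Variation

The corresponding statement for total variation fails under SETH, at every fixed rational threshold below $\frac12$.

**Theorem 5.2 (The optimal ratio is two).** *Fix a rational $\theta\in(0,\frac12)$.*

*(i) **Lower bound:** assume SETH. For every $\alpha<2$ there is a constant $C$ such that, for every $\delta>0$, no $O(m^{2-\delta})$-time randomized algorithm $\alpha$-approximates $\tau_{\rm TV}(\theta)$ on all graphs with $W\le m^C$.*

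*(ii) **Sharpness:** a $2$-approximation can be computed with high probability in time $\tilde O(m)$.*

Part (ii) is an elementary consequence of sampling columns of $P^k$, included to show that the constant in (i) is exact. The mixing times of the hard instances tend to infinity, so (i) also holds if an additive error of one layer is allowed.

### 5.3 From Mixing Depths to the Aggregation Dispersion

The dispersion compares walk distributions with each other, so it has no fixed reference distribution. We handle it by sketching the columns of the operator instead of its rows. For a row-stochastic matrix $Q$, let $\mathcal D(Q)$ be the quantity (1) formed from its rows.

**Theorem 5.3 (Aggregation dispersion).** *Let $\epsilon,\zeta,\theta\in(0,1)$.*

*(i) **Value:** for any row-stochastic $Q$, an estimate with $|\hat{\mathcal D}-\mathcal D(Q)|\le\epsilon\,\mathcal D(Q)+\zeta$ is obtained with probability $1-\zeta$ from*

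$$O\big(\log^4(n/\zeta)+\epsilon^{-2}\log(2/\zeta)\big)$$

*products of $Q$ or $Q^\top$ with vectors. For $Q=P^k$ the total time is $\tilde O(m/\epsilon^2)$.*

*(ii) **Depth:** in time $\tilde O\big(m\,(\rho/\epsilon)^{O(1)}\big)$ one can compute $\hat\tau$ with $|\hat\tau-\tau_{\mathcal D}(\theta)|\le1+\epsilon/\gamma$, with high probability.*

Part (i) replaces the factor $1/\mathcal D_k$ in the bound of [3] by a polylogarithm. It applies equally to products of attention matrices and to propagation with restarts. Some approximation is necessary, already at depth two.

**Proposition 5.4 (Exact evaluation).** *Under SETH, for every $\delta>0$, no $O(m^{2-\delta})$-time algorithm computes $\mathcal D_2$ to additive error $n^{-14}$ on graphs with polynomially bounded weights.*

## 6 Conclusion

The Hellinger distance was chosen in [3] for its statistical geometry, and it turns out to have a computational advantage as well. Its mixing time admits a nearly linear-time approximation scheme, whereas improving on a factor of two in total variation takes quadratic time under SETH. The same sketch gives a mixing depth for every node and relative estimates of the aggregation dispersion. Two questions remain open: the best nearly linear-time ratio for total variation on unweighted graphs, and whether $\tau_{\mathcal D}$ has a multiplicative approximation scheme when it is much smaller than the relaxation time.

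## A Preliminaries

### A.1 Fast propagation

Let $\mathcal L=\frac12D^{-1/2}(D-A)D^{-1/2}$, so that $P=D^{-1/2}(I-\mathcal L)D^{1/2}$. We use the following special case of [13, Theorem 3.2]: given $f$, $k$ and $\delta$, one can compute $e^{-k\mathcal L}f$ to Euclidean error $\delta\|f\|_2$ in time $m\operatorname{polylog}(n,k,1/\delta)$.

**Lemma A.1.** *The vectors $P^kf$ and $(P^k)^\top f$ can be computed to error $\eta\|f\|_2$ in time $m\operatorname{polylog}(W,k,1/\eta)$.*

*Proof.* Up to a factor $\sqrt W$ in the error, it suffices to apply $(I-\mathcal L)^k$ for $k\ge1$. Write $(1-x)^k=e^{-kx}F(x)$, where $F(x)=((1-x)e^x)^k=\sum_jc_jx^j$. For complex $x$ we have $|1-x|^2\le e^{-2\operatorname{Re}x+|x|^2}$, so $|F(x)|\le e^{k|x|^2/2}$. Cauchy's estimate at radii $\sqrt{j/k}$ and $\sqrt2$ gives, for $j\ge1$,

$$|c_j|\le(ek/j)^{j/2}\qquad\text{and}\qquad|c_j|\le e^k2^{-j/2}.$$

On $[0,1]$, the function $x^je^{-kx}$ is at most $(j/ek)^j$ if $j\le k$, and at most $e^{-k}$ if $j>k$. In both cases $|c_j|x^je^{-kx}\le2^{-j/2}$. We may therefore truncate $F$ at degree $J=O(\log(W/\eta))$.

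The coefficients are found from $(1-x)F'=-kxF$. Apply the truncated polynomial directly, which enlarges norms by at most $(ek)^{O(J)}$. Then apply the exponential with $\log(1/\delta)=O(J\log(ek))$. ∎

### A.2 Recovering a number from its powers

**Lemma A.2.** *Let $\varphi\in\mathbb C$ with $|\varphi|\le1$, and let $\delta\le\frac1{100}$. Given $a_0,\dots,a_J$ with $|a_j-\varphi^{2^j}|\le\delta$, one can compute in $O(J+1)$ operations a number $\hat\varphi$ with*

$$|\hat\varphi-\varphi|\le17\delta\,\big(1-|\varphi|+2^{-J}\big).$$

*Proof.* If $|a_0|<\frac12$, then $1-|\varphi|\ge0.49$ and we return $a_0$. Otherwise let $j$ be maximal such that $|a_0|,\dots,|a_j|\ge\frac12$. Then $a_j=\varphi^{2^j}e^{\zeta}$ for some $|\zeta|\le3\delta$.

For $l\le j$ put $y_l=\varphi^{2^l}\exp(2^{l-j}\zeta)$. Then $|y_l-a_l|\le5\delta$, whereas $|y_l+a_l|\ge1-5\delta$. So $y_l$ is the square root of $y_{l+1}$ nearer to $a_l$, and we can compute $\hat\varphi=y_0$ starting from $y_j=a_j$.

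The error is at most $4\delta2^{-j}$, which suffices if $j=J$. If $j<J$, then $|\varphi|^{2^{j+1}}\le0.51$, and Bernoulli's inequality gives $2^{j+1}(1-|\varphi|)\ge0.49$. ∎

### A.3 A Fourier formula for the square root

For real $z$ and $\omega>0$ define

$$w(z)=\min\{z^2,|z|^{1/2}\},\qquad\kappa_\omega(z)=1-e^{i\omega z}+i\omega\sin z.$$

If $|z|\le1$, then $|\kappa_\omega(z)|\le\omega^2z^2/2+\omega|z|^3/6$. If $|z|\ge1$, then $|\kappa_\omega(z)|\le\sqrt{2\omega|z|}+\omega$. These prove the first of the following bounds, and the second is immediate:

$$|\kappa_\omega(z)|\le3(\sqrt\omega+\omega^2)\,w(z),\qquad|\kappa_\omega(z)|\le\min\{2\omega|z|,\,2+\omega\}. \tag{2}$$

**Lemma A.3.** *There is an absolute constant $c_0\in\mathbb C$ such that, for $0<a\le1$ and $z\ge-1$,*

$$\Big|\sqrt{1+z}-1-\tfrac12\sin z-c_0\int_0^\infty\kappa_\omega(z)\,e^{(i-a)\omega}\omega^{-3/2}\,d\omega\Big|\le12\sqrt a\,w(z).$$

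*Proof.* For $\operatorname{Re}x>0$, the integral $\int_0^\infty(1-e^{-\omega x})\omega^{-3/2}d\omega$ is a positive constant times the principal root $\sqrt x$. Taking $x=a-i(1+z)$ gives, for a suitable $c_0$,

$$f_a(z):=\sqrt{1+z+ia}=c_0\int_0^\infty\big(1-e^{(i-a)\omega}e^{i\omega z}\big)\omega^{-3/2}d\omega.$$

Hence the integral term in the lemma equals $f_a(z)-f_a(0)-f_a'(0)\sin z$. With $R=f_a-f_0$, we must bound $|R(z)-R(0)-R'(0)\sin z|$.

We have $|R|=a/|f_a+f_0|\le\sqrt a$. Integrating derivatives of the square root along vertical segments gives $|R'(0)|\le a/4$, and $|R''(z)|\le3a$ for $|z|\le\frac12$. The quantity is therefore at most $2az^2$ when $|z|\le\frac12$. Otherwise it is at most $3\sqrt a\le12\sqrt a\,w(z)$. ∎

### A.4 From values to depths

**Lemma A.4.** *Let $0<\epsilon\le\frac12$, $s=\lceil\epsilon/\gamma\rceil$ and $0<\beta\le1$. Let $F$ be non-increasing with $0\le F(k)\le W\lambda_2^{2k}$, and let $\tau=\min\{k:F(k)\le\theta\}$. Suppose that a function $\sigma$ satisfies, for all $k$,*

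$$\sigma(k)\ge\beta F(k),\qquad\max\{\sigma(k),\sigma(k+s)\}\le F(k)-F(k+s).$$

*There is a set of $\tilde O(1/\epsilon)$ depths, depending only on $W,\theta,\epsilon$, such that estimates on this set with*

$$|\hat F(k)-F(k)|\le\sigma(k)/2+\beta\theta/8$$

*determine $\tau$ to within $1+4\epsilon/\gamma$.*

*Proof.* We claim that $\hat F(k)\le\theta$ implies $\tau\le k+s$, and that $\hat F(k)>\theta$ implies $\tau>k-s$.

If $F(k)<\theta/4$, then $\tau\le k$, and $\sigma(k)\le F(k)$ gives $\hat F(k)\le\theta$. If $F(k)\ge\theta/4$, the error is at most $\sigma(k)$. Hence $\hat F(k)\ge F(k+s)$, and $\hat F(k)\le F(k-s)$ whenever $k\ge s$. This proves the claim.

Put $\Lambda=1+\log(W/\theta)$, so that $\tau\le\Lambda/\gamma$ and $\tau+s\le(\Lambda+2)/\gamma$. Use the depths

$$k_0=0,\qquad k_{j+1}=k_j+\max\{1,\lfloor\epsilon k_j/\Lambda\rfloor\},$$

stopping once $2W^2(\Lambda+2)$ is exceeded. Return the first depth $\hat\tau$ with $\hat F(\hat\tau)\le\theta$. By the claim,

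$$\tau-s\le\hat\tau\le(1+\epsilon/\Lambda)(\tau+s)\le\tau+1+4\epsilon/\gamma.\qquad∎$$

Both $\mathcal H_v(k)$ and $\mathcal D_k$ satisfy the decay hypothesis, because $2\mathcal H_v(k)\le\operatorname{Var}_\pi(h_v^{(k)})\le W\lambda_2^{2k}$ and $\mathcal D_k\le\frac2n\sum_v\mathcal H_v(k)$.

### A.5 A gap version of Orthogonal Vectors

The next lemma is the constant-gap case of the construction in [17, 18]. We include its short proof.

**Lemma A.5.** *Fix positive integers $K$ and $c$. An Orthogonal Vectors instance of size $N$ and dimension $c\log N$ can be transformed, in time $N^{1+o(1)}$, into an integer $q$ and indexed families $X,Y$ of subsets of a set $U$. They satisfy $|X|=N^{1+o(1)}$, $|Y|=N$, $|U|=N^{o(1)}$ and $q/|U|\to0$. If there is an orthogonal pair, then $|x\cap y|=q$ for some $x\in X$, $y\in Y$. Otherwise $|x\cap y|\le q/K$ for all such $x,y$.*

*Proof.* Pad the vectors to $g\times g$ arrays with $g=\Theta(\sqrt{\log N})$, and choose a prime $q\in[2Kg,4Kg]$. For an array $a$, let $a_l$ be the polynomial over $\mathbb F_q$ of degree less than $g$ with $a_l(j)=a_{lj}$ for $j=1,\dots,g$. Since $q>g$, arrays $a$ and $b$ are orthogonal exactly when $\sum_la_lb_l$ vanishes on $\{1,\dots,g\}$.

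Let $U=\mathbb F_q\times\mathbb F_q^g$. For each $b$ in the second set, put $\{(z,b_1(z),\dots,b_g(z)):z\in\mathbb F_q\}$ in $Y$. For each $a$ in the first set and each polynomial $f$ of degree less than $2g$ vanishing on $\{1,\dots,g\}$, put $\{(z,u):\sum_la_l(z)u_l=f(z)\}$ in $X$.

The intersection of these two sets counts the points at which $f$ and $\sum_la_lb_l$ agree. This number is $q$ if the polynomials coincide, and less than $2g\le q/K$ otherwise. The size bounds follow from $q^{O(g)}=N^{o(1)}$. ∎

## B Proofs of main results

### B.1 Lemma 4.2: dissipation

Let $Q=P^s$, $g=h^{1/4}$, $u=\sqrt{Qh}$ and $\Delta=B(Qh)-B(h)$. At a node $x$ with $u(x)>0$,

$$Qg^2(x)-(Qg(x))^2\le\sum_yQ_{xy}\big(g(y)-\sqrt{u(x)}\big)^2\le\sum_yQ_{xy}\frac{(g(y)^2-u(x))^2}{u(x)}=2\big(u(x)-Q\sqrt h(x)\big).$$

If $u(x)=0$, both ends vanish. Averaging over $\pi$ gives

$$2\Delta\ge\|g\|_\pi^2-\|Qg\|_\pi^2\ge(1-\lambda_2^{2s})\,\Gamma(h)\ge(1-e^{-2\epsilon})\,\Gamma(h)\ge\epsilon\,\Gamma(h).$$

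By Jensen's inequality, $\mathbb E_\pi(Qh)^{1/4}\ge\mathbb E_\pi g$. Therefore

$$\Gamma(Qh)\le B(Qh)-(\mathbb E_\pi g)^2=\Gamma(h)+\Delta\le3\Delta/\epsilon.\qquad∎$$

### B.2 Theorem 4.3: the Hellinger sketch

Write $\Gamma=\Gamma_\mu(h)$ and $\mathbb E=\mathbb E_\mu$. Set $J=\lceil5\log_2(1/\eta)\rceil$ and $\delta=\epsilon^4/(100\ell)$, and let $t=\lceil C\epsilon^{-8}\ell^3\rceil$ for a large absolute constant $C$.

For each level $j=0,\dots,J$, the matrix $S$ has $t$ independent rows. Each is the vector of counts of $2^j$ independent draws from $\mu$. A row is generated from $n$ binomial variates, each in constant expected time [21, Ch. X].

*Step 1 (the characteristic function).* Let $\varphi(\xi)=\mathbb Ee^{i\xi h}$. An exact measurement $Z$ at level $j$ is a sum of $2^j$ independent values of $h$, so $e^{i\xi Z}$ has mean $\varphi(\xi)^{2^j}$. This mean and the empirical mean over the $t$ rows are both $2^J$-Lipschitz in $\xi$.

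Apply Hoeffding's inequality on a net of $\eta^{-O(1)}$ frequencies. With probability $1-\eta$, the two means differ by at most $2\delta/3$ for all $j$ and all $|\xi|\le\eta^{-8}$. Measurement errors add at most $\eta^{12}\le\delta/3$. By Lemma A.2, the decoder can then evaluate, at any $|\xi|\le\eta^{-8}$, an estimate with

$$|\hat\varphi(\xi)-\varphi(\xi)|\le17\delta\,\big(1-|\varphi(\xi)|+\eta^5\big). \tag{3}$$

*Step 2 (a pivot).* Let $b$ be the larger of $\eta^2$ and the median of the received level-zero measurements. Let $b_0$ be the median of the exact ones, so that $|b-b_0|\le\eta^2$. By Chebyshev's inequality, one draw of $h^{1/4}$ is within $2\sqrt\Gamma$ of its mean with probability at least $\frac34$. The same therefore holds for $b_0^{1/4}$ with probability $1-\eta$. In that case

$$\mathbb E(h^{1/4}-b^{1/4})^2\le9\Gamma+2\eta.$$

Put $z=h/b-1\in[-1,\eta^{-2}]$ and $M=\mathbb Ew(z)$. The quantity $|(1+z)^{1/4}-1|$ is at least $(2^{1/4}-1)|z|$ for $|z|\le1$, and at least $(1-2^{-1/4})z^{1/4}$ for $z\ge1$. Its square is thus at least $w(z)/40$, and

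$$\sqrt b\,M\le40\,(9\Gamma+2\eta). \tag{4}$$

Since $B_\mu(h)=\sqrt b\,\mathbb E\sqrt{1+z}$ and $b\le2$, it remains to estimate $\mathbb E\sqrt{1+z}$ to within $O(\epsilon M+\eta)$.

*Step 3 (random frequencies).* Apply Lemma A.3 with $a=\epsilon^2$. By the second bound in (2), the ranges $\omega<\eta^6$ and $\omega>\eta^{-6}$ contribute at most $4|z|\eta^3+3\eta^3/a\le7\eta$ to the integral. Let $\omega$ have density $1/(12\ell\omega)$ on $[\eta^6,\eta^{-6}]$, and define

$$Y(\omega)=12\ell c_0\,e^{(i-a)\omega}\,\omega^{-1/2}\,\mathbb E\kappa_\omega(z).$$

Then

$$\mathbb E\sqrt{1+z}=1+\tfrac12\mathbb E\sin z+\mathbb E_\omega Y(\omega)+O(\epsilon M+\eta). \tag{5}$$

Since $(1+\omega^{3/2})e^{-a\omega}=O(\epsilon^{-3})$, the first bound in (2) gives $|Y(\omega)|=O(\ell\epsilon^{-3}M)$. The decoder draws $t$ fresh independent frequencies. By Hoeffding's inequality, with probability $1-\eta$ the average of $Y$ over them differs from $\mathbb E_\omega Y$ by $O(\ell\epsilon^{-3}M\sqrt{\ell/t})=O(\epsilon M)$.

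*Step 4 (substitution).* Let $\psi(\omega)=\mathbb Ee^{i\omega z}=e^{-i\omega}\varphi(\omega/b)$. Then

$$\mathbb E\sin z=\operatorname{Im}\psi(1),\qquad\mathbb E\kappa_\omega(z)=1-\psi(\omega)+i\omega\operatorname{Im}\psi(1).$$

All the required arguments of $\varphi$ are at most $\eta^{-8}$, so the decoder can substitute $\hat\varphi$ for $\varphi$. By (2),

$$1-|\psi(\omega)|\le\operatorname{Re}\mathbb E\kappa_\omega(z)\le3(\sqrt\omega+\omega^2)M.$$

By (3), the substitution therefore changes $\mathbb E\sin z$ by $O(\delta(M+\eta^5))$, and changes $\mathbb E\kappa_\omega(z)$ by

$$O\big(\delta(\sqrt\omega+\omega^2)M+\delta(1+\omega)\eta^5\big).$$

Consequently each $Y(\omega)$ changes by $O(\ell\delta(\epsilon^{-3}M+\eta^2))=O(\epsilon M+\eta)$.

The decoder returns $\sqrt b$ times the real part of the resulting estimate of (5). By (4), its error is $O(\epsilon\Gamma+\eta)$. It uses $O(t^2J)$ operations. ∎

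### B.3 Theorem 5.1: Hellinger mixing depths

*Part (i).* We may assume $\epsilon\le\frac12$. Fix $v$, and put $F(k)=\mathcal H_v(k)$ and $\sigma(k)=\frac\epsilon3\Gamma(h_v^{(k)})$. Lemma 4.2 gives the second condition on $\sigma$ in Lemma A.4.

For the first condition, note that any density $h$ with respect to $\pi$ is at most $W$, and that squaring is $2W^{1/4}$-Lipschitz on $[0,W^{1/4}]$. Hence

$$1-B(h)\le1-B(h)^2=\operatorname{Var}_\pi\sqrt h\le4\sqrt W\,\Gamma(h). \tag{6}$$

So we may take $\beta=\epsilon/(12\sqrt W)$.

Apply Theorem 4.3 with $\mu=\pi$, accuracy $c\epsilon$ and $\eta=(\epsilon\theta/W)^C$, where $c$ is a small and $C$ a large absolute constant. At each depth required by Lemma A.4, compute $P^kD^{-1}S^\top$ to entrywise error $\eta^{20}$ using Lemma A.1. Its row $v$ is the sketch of $h_v^{(k)}/W$. Decoding and multiplying by $\sqrt W$ gives $B(h_v^{(k)})$, and hence $F(k)$, with error

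$$O\big(c\epsilon\,\Gamma(h_v^{(k)})+\eta\sqrt W\big)\le\sigma(k)/2+\beta\theta/8.$$

A union bound covers all nodes and depths. Lemma A.4 proves (i) after rescaling $\epsilon$. In total there are $\tilde O(\epsilon^{-O(1)})$ products with powers of $P$ and $\tilde O(n/\epsilon)$ decodings.

*Part (ii).* Evaluating a second eigenfunction at a point of largest modulus gives the standard bound $\lambda_2^k\le2d(k)$. At $k=\tau_H(\theta)$ we have $d(k)\le\sqrt{2\theta}$, so

$$1-\gamma k\le\lambda_2^k\le\sqrt{8/9}.$$

Thus $1/\gamma\le18\,\tau_H(\theta)$. Apply (i) with $\epsilon/18$ and take the maximum over $v$. ∎

### B.4 Theorem 5.2: the optimal ratio is two

*Part (i).* We first build a chain with some one-way transitions, and then approximate it by a walk on an undirected graph.

Choose $\beta\le\frac14$, the reciprocal of an integer, with $(2-2\beta)/(1+2\beta)>\alpha$. Let $\kappa=\lceil\log(2/\theta)\rceil$ and $K=\lceil8e^{3\kappa}/\theta\rceil$, and take $X,Y,U,q$ from Lemma A.5. Throughout, $N$ is sufficiently large. Set

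$$\xi=\frac{2q}{\theta K|U|N},\qquad a=\theta-\frac\xi2 .$$

Then $\xi=N^{-1-o(1)}$ and $N\xi=o(1)$. Let $L=\Theta(\beta^{-2}\log N)$ be a multiple of $1/\beta$, with a large implied constant, and let $T=6L$.

*Step 1 (the chain).* A *line* has states $0,\dots,L$. From $j<L$ it moves to $j+1$ with probability $\frac23$ and to $\max\{j-1,0\}$ with probability $\frac13$. State $L$ is its *exit*.

The state space consists of a line $I_x$ for each $x\in X$, one further line $I_0$, the elements of $U$, the members of $Y$, and a state $\star$. The remaining transitions are as follows.

| From | Transitions | With the remaining probability |
|---|---|---|
| exit of $I_x$ | to state $0$ of $I_0$ with probability $a$; to each $u\in x$ with probability $1/(2\lvert U\rvert)$ | go to $\star$ |
| exit of $I_0$ | none | go to $\star$ |
| $u\in U$ | to each $y\in Y$ containing $u$ with probability $1/N$ | go to $\star$ |
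| $y\in Y$ | to $\star$ with probability $2\kappa/T$ | stay |
| $\star$ | to each $y\in Y$ with probability $\frac{2\kappa}T\cdot\frac{\xi}{1-N\xi}$ | stay |

Call this kernel $Q$, and let $P^\circ=(I+Q)/2$. Its stationary distribution is given by $\pi^\circ(y)=\xi$ for $y\in Y$ and $\pi^\circ(\star)=1-N\xi$. We record three properties of $P^\circ$.

**(a) A line takes time about $T$.** From any of its states, the walk leaves a line within $(1+\beta)T$ steps. From state $0$, it is still in the line after $(1-\beta)T$ steps. Each statement fails with probability at most $N^{-3}$.

To see this, let $Z_t$ be a sum of $t$ independent increments equal to $1,-1,0$ with probabilities $\frac13,\frac16,\frac12$. Its mean is $t/6$. Until the exit is reached, the position is at least $Z_t$, and from state $0$ it equals $\max_{j\le t}(Z_t-Z_j)$. By Hoeffding's inequality, except with probability $T^2e^{-\Omega(\beta^2L)}$, we have $Z_{(1+\beta/2)T}\ge L$ and $Z_t-Z_j<L$ for all $j\le t\le(1-\beta)T$. Finally, a stay at the exit lasts more than $\beta T/2$ steps with probability at most $2^{-\beta T/2}$. This last bound also applies to a stay in $U$.

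**(b) Intersections become probabilities.** From any state of $I_x$, the walk enters $y$ directly from $U$ with probability $|x\cap y|/(2|U|N)$. This is at most $\theta\xi/4$ if $|x\cap y|\le q/K$, and at least $2e^{3\kappa}\xi$ if $|x\cap y|=q$.

**(c) Visiting $\star$ nearly mixes the walk.** Stationarity gives $(P^\circ)^t(\star,y)\le\xi/(1-N\xi)$ for all $t$ and $y\in Y$. Hence the law $p$ of the walk at any time satisfies

$$\mathrm{TV}(p,\pi^\circ)\le1-\min\{p(\star),\pi^\circ(\star)\}\le\Pr[\star\text{ has not been visited}]+o(1). \tag{7}$$

*Step 2 (no orthogonal pair).* Let $p$ be the law at time $t_1=(1+2\beta)T$ from an arbitrary start. If the start lies outside all the lines $I_x$, then $\star$ is unvisited with probability at most $e^{-\kappa}+o(1)$. By (7), $\mathrm{TV}(p,\pi^\circ)\le\theta/2+o(1)$.

Suppose the start lies in $I_x$. Then $p(I_x\cup U)\le2N^{-3}$ by (a), and $p(I_0)\le a$. If $p(I_0)\le\theta/2$, then (b) shows that $\star$ is unvisited with probability at most $\theta/2+2N^{-3}+N\xi$. So (7) again gives the bound $\theta/2+o(1)$.

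If instead $p(I_0)>\theta/2$, then $\star$ has been visited with probability at most $1-\theta/2$. Hence $p(\star)\le\pi^\circ(\star)$, and by (b) and (c),

$$p(y)\le\frac{\theta\xi}4+\Big(1-\frac\theta2\Big)\frac\xi{1-N\xi}\le\xi\qquad\text{for all }y\in Y.$$

Only states of $I_x\cup U\cup I_0$ then carry excess mass. In every case,

$$\mathrm{TV}(p,\pi^\circ)\le\theta-\xi/2+2N^{-3}. \tag{8}$$

*Step 3 (an orthogonal pair).* Take $x,y$ with $|x\cap y|=q$. Start at state $0$ of $I_x$, and let $p$ be the law at time $t_2=(2-2\beta)T\ge t_1$. Applying (a) to both lines gives $p(I_0)\ge a-3N^{-3}$.

By (a) and (b), the walk enters $y$ by time $t_1$ with probability at least $2e^{3\kappa}\xi-2N^{-3}$. It then stays there until time $t_2$ with probability at least $(1-\kappa/T)^{2T}\ge e^{-3\kappa}$. Thus $p(y)\ge2\xi-2N^{-3}$. Testing on the set $I_0\cup\{y\}$, whose stationary mass is $\xi$, gives

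$$\mathrm{TV}(p,\pi^\circ)\ge\theta+\xi/2-5N^{-3}. \tag{9}$$

*Step 4 (an undirected graph).* Divide the states into five blocks:

1. the non-exit states of the lines $I_x$;
2. the exits of these lines;
3. the non-exit states of $I_0$;
4. the exit of $I_0$, together with $U$;
5. the set $Y\cup\{\star\}$.

Every transition between blocks increases the block number. Let $c(j)=2^j$ on the non-exit states of each line, $c(\star)=1/\xi-N$, and $c=1$ elsewhere. Within each block, $Q$ satisfies detailed balance with respect to $c$. Put $Z=\sum_vc(v)$ and $R=\lceil N^5Z\rceil$.

For each $v$ in block $j$ and each $v'$ with $Q(v,v')>0$, create the undirected edge $\{v,v'\}$ with weight $R^jc(v)Q(v,v')$. Detailed balance makes this assignment consistent. The graph is connected and has $m=N^{1+o(1)}$ edges. Its weights are of size $N^{O(1)}$ and have a common denominator of size $N^{O(1)}$, with exponents depending only on $\alpha$ and $\theta$. Clearing this denominator does not change the walk, and gives $W\le m^C$.

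Before that rescaling, a node $v$ in block $j$ has degree $R^jc(v)$ plus at most $R^{j-1}Z$ from lower blocks. Since $c\ge1$, each row of the lazy walk $P$ is within $N^{-5}$ of the corresponding row of $P^\circ$ in total variation. The degree vector is the restriction of $R^5c$ to block five, plus a nonnegative vector of total mass at most $2R^4Z$. Thus $\mathrm{TV}(\pi,\pi^\circ)\le2N^{-5}$.

Up to time $2T$, passing from $(P^\circ,\pi^\circ)$ to $(P,\pi)$ therefore changes each distance by $O(TN^{-5})=o(\xi)$. By (8) and (9), $\tau_{\rm TV}(\theta)\le t_1$ if there is no orthogonal pair, and $\tau_{\rm TV}(\theta)>t_2>\alpha t_1$ otherwise. An $\alpha$-approximation in time $O(m^{2-\delta})$, with $0<\delta<1$, would solve Orthogonal Vectors in time $N^{2-\delta+o(1)}$ in every dimension $O(\log N)$. This contradicts SETH.

*Part (ii).* We have

$$\mathrm{TV}(p_v^{(k)},\pi)=\mathbb E_{y\sim\pi}\big(1-P^k(v,y)/\pi_y\big)_+ .$$

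The integrand lies in $[0,1]$. So $O(\log W)$ sampled columns of $P^k$, computed by Lemma A.1, estimate $d(k)$ to any fixed additive accuracy. Since $\theta<\sqrt{\theta/2}$, this gives a test that accepts when $d(k)\le\theta$ and rejects when $d(k)>\sqrt{\theta/2}$.

The test rejects $k=0$, since $d(0)\ge\frac12$, and it accepts a depth polynomial in $W$. Binary search finds $k$ such that $k-1$ is rejected and $k$ is accepted. The identity $P^{2k}-\mathbf 1\pi^\top=(P^k-\mathbf 1\pi^\top)^2$ gives $d(2k)\le2d(k)^2\le\theta$. Hence $k\le\tau_{\rm TV}(\theta)\le2k$. ∎

### B.5 Theorem 5.3: aggregation dispersion

Let $\nu$ be the uniform distribution on $V$, and let $c_y=Q(\cdot,y)$ be column $y$ of $Q$. By (1),

$$\mathcal D(Q)=1-\sum_yB_\nu(c_y)^2=\sum_yt_y,\qquad t_y:=\operatorname{Var}_\nu\sqrt{c_y}=\mathbb E_\nu c_y-B_\nu(c_y)^2.$$

Use Theorem 4.3 with $\mu=\nu$ and accuracy $\epsilon'$. The columns of $SQ$ are the sketches of the $c_y$. Since $\Gamma_\nu(c_y)\le B_\nu(c_y)\le1$, decoding gives

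$$|\hat B_y^2-B_\nu(c_y)^2|=O\big(\epsilon'B_\nu(c_y)\Gamma_\nu(c_y)+\eta\big). \tag{10}$$

*Part (i).* With $B=B_\nu(c_y)$,

$$B\,\Gamma_\nu(c_y)\le B\,\mathbb E_\nu\big(c_y^{1/4}-\sqrt B\big)^2\le\mathbb E_\nu\big(\sqrt{c_y}-B\big)^2=t_y.$$

Take $\epsilon'$ to be a small constant and $\eta=(\zeta/n)^C$. One further product gives all the means $\mathbb E_\nu c_y$. So $O(\log^4(n/\zeta))$ products yield estimates with $|\hat t_y-t_y|\le t_y/2+\zeta/n$ for all $y$.

Put $u_y=2\hat t_y+3\zeta/n$. Then $u_y\ge t_y+\zeta/n$ and $\Sigma:=\sum_yu_y\le3\mathcal D(Q)+5\zeta$. Sample $y$ with probability $u_y/\Sigma$, and compute $t_y$ from the column $Qe_y$. The variable $\Sigma t_y/u_y$ lies in $[0,\Sigma]$ and has mean $\mathcal D(Q)$. By Hoeffding's inequality, the average of $O(\epsilon^{-2}\log(2/\zeta))$ samples has error $O(\epsilon\mathcal D(Q)+\zeta)$. Rescaling $\epsilon$ and $\zeta$ proves the claim.

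For $Q=P^k$, use Lemma A.1 with enough precision for the sketch and to change each computed $t_y$ by at most $\zeta/n$. This adds a bias of at most $\zeta$.

*Part (ii).* Let $Q=P^k$, and let $\epsilon\le\frac12$ and $s$ be as in Lemma A.4. Reversibility gives $c_y=\pi_yh_y^{(k)}$. Define

$$\Xi(k)=\sum_y\pi_yB(h_y^{(k)})\,\Gamma(h_y^{(k)}),\qquad\mathcal D_k^\pi=\sum_{u,v}\pi_u\pi_vH^2(p_u^{(k)},p_v^{(k)})=1-\sum_y\pi_yB(h_y^{(k)})^2.$$

We have $\rho^{-1}\pi\le\nu\le\rho\pi$. Hence $B_\nu\le\rho B$ and $\Gamma_\nu\le\rho\Gamma$, and (10) estimates $\mathcal D_k$ with error $O(\epsilon'\rho^2\,\Xi(k)+n\eta)$.

Each pairwise Hellinger distance is non-increasing in $k$, so the decrements of $\mathcal D_k$ and $\mathcal D_k^\pi$ can be compared term by term. Factoring the difference of squares and applying Lemma 4.2 gives

$$\mathcal D_k-\mathcal D_{k+s}\ge\rho^{-2}\big(\mathcal D_k^\pi-\mathcal D_{k+s}^\pi\big)\ge\frac{\epsilon}{3\rho^2}\max\{\Xi(k),\Xi(k+s)\}.$$

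Every density satisfies $1=\mathbb E_\pi h\le\sqrt W\,B(h)$. Together with (6), this gives

$$\Xi(k)\ge\frac{\mathcal D_k^\pi}{4W}\ge\frac{\mathcal D_k}{4W\rho^2}.$$

Lemma A.4 therefore applies with $\sigma=\epsilon\,\Xi/(3\rho^2)$ and $\beta=\epsilon/(12W\rho^4)$. Its accuracy requirement is met by $\epsilon'=c\epsilon/\rho^4$ and $\eta=(\epsilon\theta/W)^C$. Rescaling $\epsilon$ completes the proof. ∎

### B.6 Proposition 5.4: exact evaluation

Let $G$ be an unweighted graph on a set $V$ of $n$ nodes, with diameter $2$ or $3$. Add a hub joined to every node by an edge of weight $t$, and let $P_t$ be the lazy walk. We use $t=t_0$ and $t=4t_0$, where $t_0=n^{-20}$. Multiplying all weights by $n^{20}$ makes them integers. Define

$$\Phi(t)=\sum_{y\in V}\Big(\sum_u\sqrt{P_t^2(u,y)}\Big)^2,$$

where $u$ ranges over all $n+1$ nodes. By (1), $\Phi(t)$ equals $(n+1)^2(1-\mathcal D_2)$ minus the contribution of the hub's column, which is computable in time $O(m)$. The assumed algorithm would thus give $\Phi(t)$ to within $O(n^{-12})$.

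As $t$ passes from $t_0$ to $4t_0$, each entry of $P_t^2$ changes by $O(t_0)$. If $u$ is the hub or is within distance $2$ of $y$ in $G$, the entry is at least $1/(4n^2)$, so its square root changes by $O(nt_0)$. Otherwise the entry equals $t/(4n(d_u+t))$, and its square root increases by $\Omega(\sqrt{t_0}/n)$.

Each inner sum lies in $[\frac12,n+1]$. Hence $\Phi(4t_0)-\Phi(t_0)$ is $O(n^{-16})$ in absolute value for diameter $2$, and $\Omega(n^{-11})$ for diameter $3$. The algorithm would distinguish the two cases, contradicting SETH by [20]. ∎

## C Limitations

The results are theoretical, and we report no experiments. The powers of $1/\epsilon$ and of the logarithms in the sketch are large and have not been optimized. Running times count arithmetic operations, and we do not give a finite-precision analysis.

The lower bounds are conditional on SETH and use polynomially bounded edge weights. Theorem 5.2(i) concerns a prescribed threshold. If the threshold may be moved by a constant, the sampling test of part (ii) already locates the depth.

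For individual nodes and for $\tau_{\mathcal D}$, the error is measured against the relaxation time, which can exceed the depth being estimated. Finally, all the quantities describe the propagation operator, and they do not by themselves predict the accuracy of a trained network.
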